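# SHARP BALANCE CONDITIONS ON DETERMINISTIC SEQUENCES FOR ONE-SIMULATION STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how fast the partial sums of a deterministic direction sequence may grow before one-simulation stochastic approximation stops converging. We assume a $C^2$ objective whose minimizer is its only stationary point, martingale difference noise of bounded variance, and directions with balanced second moments. The gains are of order $n^{-\alpha}$ and $n^{-\gamma}$, with $0<\gamma<\alpha-1/2\le 1/2$. Bounded iterates then converge a.s. if the partial sums are $o(n^{\alpha-3\gamma/2})$. They also converge under a finer condition that covers both periodic orthogonal arrays and almost every Bernoulli sequence. In dimension two or more, both conditions are sharp as growth bounds, the finer one down to its logarithmic factor: at the threshold, a $\pm1$ sequence can lead to a wrong point on a noise-free quadratic. In particular, $n^{1/4}$ is the largest power that is safe for all these gains.

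## 1 INTRODUCTION

Finite-difference methods in the style of Kiefer and Wolfowitz (1952) become expensive in high dimension, because every coordinate is perturbed separately. Simultaneous perturbation stochastic approximation (SPSA) needs only two simulations per iteration (Spall 1992), or even one (Spall 1997). Its directions need not be random. Wang and Chong (1998) gave sample-path conditions for the two-simulation form. Periodic sequences for the one-simulation form were studied by Bhatnagar et al. (2003), Xiong, Wang, and Fu (2002), and Chandramouli et al. (2017). Lauand and Meyn (2022, 2025) use sinusoidal and negatively correlated probing.

Xiong, Wang, and Fu (2002) build their sequences from orthogonal arrays, by analogy with quasi-Monte Carlo integration. They observe that their one-simulation proof uses periodicity only to bound certain partial sums. A Bernoulli sequence also works, although its partial sums grow like $\sqrt n$. How much balance does the algorithm really need? In particular, is every sequence that is better balanced than a random one safe?

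In this paper we answer both questions for gains $a_n=an^{-\alpha}$ and $c_n=cn^{-\gamma}$ in the classical range, under conditions (A1–4) below and for bounded iterates. Two exponents suggest themselves. One summation by parts, as in Lemma 2.2 of Xiong, Wang, and Fu (2002) or in Laruelle and Pagès (2012), can accommodate partial sums of size $o(n^{\alpha-2\gamma})$. Treating the imbalance as additive noise in the sense of Kushner and Clark (1978) would allow $o(n^{\alpha-\gamma})$. In dimension two or more, the correct exponent is neither of these but $\alpha-3\gamma/2$. For the customary values $\alpha=0.602$ and $\gamma=0.101$ (Spall 1998) it is $0.4505$, so the answer to the second question is no.

The reason is geometric. An unbalanced sequence drags the iterate around loops. A loop of diameter $\delta$ leaves a displacement of order $\delta^2$, proportional to its area. These displacements can overwhelm the gradient steps, but they are tangent to the level sets and do no harm. The next term, of order $\delta^3$, need not vanish at the minimizer, and it sets the threshold.

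Drift produced by such loops is familiar from Lie bracket averaging (Kurzweil and Jarník 1988, Dürr et al. 2013) and from rough paths (Lyons 1998). Feiling, Belabbas, and Ebenbauer (2020) compute the area term for periodic derivative-free schemes. Our proofs use a perturbed Lyapunov function (Kushner and Yin 2003), a change of variables modeled on Sussmann (1978), and the integration estimate and lacunary series associated with Young (1936). To our knowledge, the thresholds are new.

Section 2 states the convergence result and its sharpness. Section 3 constructs the failing sequences from an arbitrary two-level orthogonal array of strength two. Section 4 concludes, and the longer proofs are collected in the Appendix.

## 2 A.S. CONVERGENCE AND ITS FAILURE

Let $L:\mathbb R^p\to\mathbb R$ have gradient $g$ and Hessian $H$. The one-simulation algorithm is

$$\theta_{n+1}=\theta_n-\frac{a_n}{c_n}\,\big[L(\theta_n+c_nd_n)+e_n\big]\,r_n,\qquad n\ge n_0, \tag{1}$$

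where $n_0\geq 1$ is any starting index. Write

$$h_n=a_n/c_n,\qquad v_n=-h_nr_n,\qquad R_n=\sum_{i<n}r_i .$$

Call $(s,t)$ a *window at $n$* if $n\le s<t\le n+n^\alpha$. We use the following conditions.

**(A1)** $L$ is $C^2$, and it has a global minimizer $\theta^*$ that is the only zero of $g$.

**(A2)** $a_n=an^{-\alpha}$ and $c_n=cn^{-\gamma}$, where $a,c,\gamma>0$ and $\gamma+1/2<\alpha\le1$.

**(A3)** For some filtration, $\theta_{n_0}$ is $\mathcal F_{n_0}$-measurable, $e_n$ is $\mathcal F_{n+1}$-measurable, $E(e_n|\mathcal F_n)=0$, and $E(e_n^2|\mathcal F_n)\le\sigma^2$.

**(A4)** $\{r_n\}$ and $\{d_n\}$ are bounded and deterministic. For some $\rho>0$, uniformly over windows at $n$,
$$\Big\|\sum_{i=s}^{t-1}(r_id_i^T-\rho I)\Big\|=o(c_n/a_n).$$

Condition (A2) is the power-law form of the usual requirements $\sum a_n=\infty$ and $\sum h_n^2<\infty$. It implies $\alpha>2\gamma$.

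We measure imbalance by an amplitude $S_n$ and a diffusion rate $K_n$. With maxima over windows at $n$, put

$$S_n=1\vee\max\|R_t-R_s\|,\qquad K_n=1\vee\max\frac{\|R_t-R_s\|^2}{t-s},$$

$$D_n=K_nS_n\log\Big(2+\frac{S_n}{K_n}\Big).$$

The expression $D_n$ is increasing in both $K_n$ and $S_n$. Here and below $C$ is a constant that may change from line to line. The definitions give

$$K_n\le CS_n,\qquad 1\le S_n^2/K_n\le n^\alpha. \tag{2}$$

Our main tool is a Lyapunov function that removes the oscillation of the iterate one time scale at a time. Let

$$\Psi(x,X)=x-L\big(x-\tfrac12L(x)X\big)X,\qquad x,X\in\mathbb R^p.$$

For $\mathbf X=(X_0,\dots,X_{J-1})$ put $|\mathbf X|=\sum_j\|X_j\|$ and

$$x_0=x,\qquad x_{j+1}=\Psi(x_j,X_j),\qquad V(x,\mathbf X)=L(x_J).$$

In particular, $V(x,0)=L(x)$.

**Lemma 2.1:** Let $L$ be $C^2$ with $L$, $g$ and $H$ bounded. The following hold for $|\mathbf X|\le1$, with a constant $C$ that does not depend on $J$.

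(a) The first two derivatives of $V$ are bounded by $C$ with respect to the norm $\|x\|+|\mathbf X|$.

(b) For any $u_0,\dots,u_J\in\mathbb R^p$, the derivative of $V$ in the direction $(L(x)u_0;\,u_0-u_1,\dots,u_{J-1}-u_J)$ has absolute value at most $C(\|u_J\|+|\mathbf X|\,\omega)$, where
$$\omega=\sum_{j<J}\|X_j\|\,(\|u_j\|+\|u_{j+1}\|).$$

*Proof.* See the Appendix. □

The factor $|\mathbf X|$ in (b) is what we gain from the area term being tangent to the level sets.

**Proposition 2.2 (convergence):** Suppose that (A1–4) hold and

$$D_n=o(c_n^3/a_n^2). \tag{3}$$

Then $\theta_n\to\theta^*$ a.s. on the event $\{\sup_n\|\theta_n\|<\infty\}$.

*Proof.* See the Appendix. □

**Proposition 2.3 (sharpness):** Let $p\ge2$, assume (A2), and fix $\lambda>0$ and $\nu\in[0,\gamma)$. There is a sequence $r_n=d_n\in\{\pm1\}^p$ for which the partial sums of $r_nr_n^T-I$ are bounded and, for all large $n$,

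$$\|R_n\|+S_n\le C\Big(\frac{\lambda n^{\nu}}{1+\nu\log n}\Big)^{1/2}\frac{c_n^{3/2}}{a_n},\qquad
K_n\le C\Big(\frac{\lambda n^{-\nu}}{1+\nu\log n}\Big)^{1/2}\frac{c_n^{3/2}}{a_n}. \tag{4}$$

Here $C$ does not depend on $\lambda$, and consequently $D_n\le C\lambda c_n^3/a_n^2$.

This sequence has the following properties. Let $L$ be any $C^3$ function satisfying (A1), with $H(\theta^*)$ positive definite and $L(\theta^*)\ne0$. Let the noise satisfy (A3) and $\sup_nE|e_n|^l<\infty$ for every $l$. Zero noise is allowed.

(a) For every start, $P(\theta_n\to\theta^*)=0$.

(b) If $\lambda$ is small enough, depending on $L$, there are a point $\theta^\lambda\ne\theta^*$, a neighborhood $U$ of $\theta^*$, and indices $s_k\to\infty$ such that the following holds. Started in $U$ at $n_0=s_k$, the algorithm converges to $\theta^\lambda$ with probability tending to one as $k\to\infty$.

*Proof.* See Section 3 and the Appendix. □

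By (b), the failure occurs with bounded iterates, so the $o$ in (3) cannot be replaced by any positive constant. Taking $\nu>0$ shows that the logarithm in $D_n$ cannot be dropped either: even $K_nS_n=O\big(c_n^3/(a_n^2\log n)\big)$ is insufficient.

**Corollary 2.4 (partial sums):** Under (A1–4), the conclusion of Proposition 2.2 holds if $\|R_n\|=o(n^{\alpha-3\gamma/2})$. For $p\ge2$, this is false with $O$ in place of $o$. Also for $p\geq2$, the bound $\|R_n\|=O(n^\eta)$ is sufficient for all gains in (A2) if and only if $\eta\le1/4$.

*Proof.* By (2), $D_n\le CS_n^2$, which gives the first claim. The second is Proposition 2.3(b) with $\nu=0$. The third follows because the infimum of $\alpha-3\gamma/2$ under (A2) is $1/4$ and is not attained. □

**Corollary 2.5 (sums over intervals):** Under (A1–4), the conclusion of Proposition 2.2 holds if, for some $\eta<1-\gamma/\alpha$,
$$\|R_t-R_s\|\le C(t-s)^\eta\log t\qquad\text{for all } s<t .$$
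Almost every realization of independent symmetric Bernoulli directions $r_n=d_n$ satisfies this condition and (A4), simultaneously for all gains in (A2).

*Proof.* We may take $\eta\ge1/2$. Then $D_n=O(n^{\alpha(3\eta-1)}\log^4n)$, which gives (3). In the Bernoulli case, apply Hoeffding's inequality and the Borel–Cantelli lemma to the entries of $r_n$ and $r_nr_n^T-I$. Their sums over $[s,t)$ are a.s. $O(\sqrt{(t-s)\log t})$. Since $\alpha>2\gamma$, both requirements follow. □

Thus a single deterministic condition explains the success of periodic arrays and of random sequences.

**Remark:** The restriction $p\ge2$ is needed. For $p=1$, condition (3) can be weakened to $S_n=o(c_n/a_n)$, as shown after the proof of Proposition 2.2.

## 3 CONSTRUCTION OF DETERMINISTIC SEQUENCES

Let $w_1,\dots,w_M\in\{\pm1\}^p$ be the rows of a two-level orthogonal array of strength two (Hedayat, Sloane, and Stufken 1999). Thus $\sum w_i=0$ and $\sum w_iw_i^T=MI$. We cycle through these rows and change only their signs, which leaves $r_nr_n^T$ unchanged.

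Signs suffice to steer the partial sums. An unchanged pass through the array has sum zero. If each $w_i$ is multiplied by its own $j$th entry, the pass sums to $M$ times the $j$th unit vector. The opposite signs give the opposite vector.

Let $m$ be a multiple of $2M$. Let $P(t)$, $0\le t\le m$, be a curve in the plane of the first two coordinates, with $P(0)=P(m)=0$ and $\frac12$-Lipschitz components. In $2M$ steps, each $M\lfloor P_j/M\rfloor$ changes by $0$ or $\pm M$. One pass for each of the two coordinates reproduces these changes. We obtain $m$ signed rows, called a *loop*, whose partial sums equal $P(t)+O(1)$ and end exactly at zero.

The curves we use are, for $q\ge1$ and $0\le\phi\le2\pi$,

$$f_1(\phi)=\sum_{j=1}^q2^{-j}\sin\big((4^j+1)\phi\big),\qquad f_2(\phi)=\sum_{j=0}^q2^{-j}\big(\cos(4^j\phi)-1\big),$$

with $f=(f_1,f_2,0,\dots,0)^T$. For $q=1$ this is a single closed curve of zero net area. Larger $q$ superposes loops on $q$ scales.

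**Lemma 3.1:** We have $|f_1'|,|f_2'|\le2^{q+1}$, and $\|f(\phi)-f(\phi')\|\le C|\phi-\phi'|^{1/2}$ uniformly in $q$. For every symmetric matrix $Q$,

$$\oint f\,df^T=0,\qquad \oint(f^TQf)\,df=\mu_q\,(Q_{22},-Q_{12},0,\dots,0)^T, \tag{5}$$

where $\mu_q=\pi\sum_{j=1}^q(1+4^{-j})$.

*Proof.* See the Appendix. □

The sequence of Proposition 2.3 consists of consecutive loops, starting at indices $1=s_1<s_2<\cdots$. The loop that starts at $s$ is defined as follows.

1. Set $q=1+\lfloor\nu\log_2s\rfloor$ and $A_*^2=2^{q+6}\lambda a_s/(h_s^3\mu_q)$.
2. Let $m$ be the least multiple of $2M$ with $m\ge2^{q+5}A_*$, and put $A=2^{-q-5}m$.
3. Follow the curve $P(t)=Af(2\pi t/m)$. Its components have Lipschitz constant at most $\pi/8$.

Put $\delta=h_sA$, $\kappa=A^2/m$ and $\tau=ma_s$. As $s\to\infty$ we have $A/A_*\to1$, and therefore

$$\tfrac12\delta^3\mu_q\sim\lambda\tau,\qquad \delta\asymp q^{-1/2}s^{-(\gamma-\nu)/2},\qquad \kappa\asymp q^{-1/2}s^{\alpha-(3\gamma+\nu)/2}. \tag{6}$$

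So $\delta$, $1/\kappa$ and $\tau$ all tend to zero polynomially in $s$. Moreover $m/s\le C\tau$.

Within a late loop, Lemma 3.1 gives $\|R_n\|\le CA$ and $\|R_t-R_{t'}\|\le C\sqrt{\kappa|t-t'|}$. The sums $R_n$ vanish between loops, and all loops meeting $[n,2n]$ have comparable parameters. Hence $S_n\le CA$ and $K_n\le C\kappa$, which proves (4).

The next lemma identifies what the algorithm does along this sequence. Define

$$Q(x)=g(x)g(x)^T+L(x)H(x),\qquad \Gamma(x)=L(x)\,\big(Q_{22}(x),-Q_{12}(x),0,\dots,0\big)^T .$$

**Lemma 3.2:** Let $L$ be $C^3$ with compact support, and let the gains and noise be as in Proposition 2.3. Write $\tau_k$ for the value of $\tau$ in loop $k$. There are constants $\epsilon_k\to0$ and events $\mathcal E_k$ with $\sum P(\mathcal E_k^c)<\infty$, not depending on the start, with the following property. For large $k$, on $\mathcal E_k$, we have $\|\theta_n-\theta_{s_k}\|\le\epsilon_k$ throughout loop $k$, and

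$$\theta_{s_{k+1}}=\theta_{s_k}-\tau_k\big[g(\theta_{s_k})+\lambda\Gamma(\theta_{s_k})+b_k\big]+\xi_k,\qquad\|b_k\|\le\epsilon_k. \tag{7}$$

The $\xi_k$ are martingale differences with $E\|\xi_k\|^2\le C\sum_{s_k\le n<s_{k+1}}h_n^2$.

*Proof.* See the Appendix. □

The algorithm therefore seeks a zero of $g+\lambda\Gamma$. For example, if $L(\theta)=1+\|\theta\|^2/2$, then $\theta^\lambda=(-x,0,\dots,0)^T$, where $x$ is the small root of $x=\lambda(1+x^2/2)^2$.

These sequences pass the usual tests. By (4) and summation by parts, $\sum h_nr_n$ converges, so $r_n/c_n$ satisfies the Kushner–Clark noise condition. The two-simulation algorithm cannot distinguish them from the periodic array, because a change of sign only exchanges its two simulations.

## 4 CONCLUSION

Under (A1–4) and for bounded iterates, the balance required by the one-simulation algorithm is given by (3), and for $p\ge2$ this bound cannot be relaxed. It is sharp over the class of sequences. We do not claim that every individual sequence violating it fails.

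Our results allow far more general directions than those of Xiong, Wang, and Fu (2002). Their convergence theorem in turn allows rougher objectives, more general gains, and pathwise noise conditions. The corresponding thresholds for objectives that are only $C^1$, and for asymptotic normality, remain to be found.

## APPENDIX

### Proof of Lemma 2.1

(a) Write $\Psi(x,X)=x-\Lambda(x,X)X$. For $\|X\|\le1$, the function $\Lambda$ and its first two derivatives are bounded. In particular, $\|x_j-x\|\le C|\mathbf X|$.

Move $(x,\mathbf X)$ along a line with velocity $(\xi;\eta_0,\dots,\eta_{J-1})$ of norm at most one, and denote derivatives by dots. Then

$$\|\dot x_{j+1}\|\le(1+C\|X_j\|)\|\dot x_j\|+C\|\eta_j\|.$$

Since $\prod_j(1+C\|X_j\|)\le e^C$, the $\dot x_j$ are bounded independently of $J$. Differentiating again gives

$$\|\ddot x_{j+1}\|\le(1+C\|X_j\|)\|\ddot x_j\|+C(\|X_j\|+\|\eta_j\|),$$

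so the $\ddot x_j$ are bounded as well. This bounds $\dot V$ and $\ddot V$, and polarization bounds the mixed derivatives.

(b) First consider one application of $\Psi$. Put $y=x-\frac12L(x)X$ and $z=\Psi(x,X)$. The derivative of $\Psi$ in the direction $(\xi,\eta)$ is

$$\xi-L(y)\eta-X\,g(y)^T\big[\xi-\tfrac12(g(x)^T\xi)X-\tfrac12L(x)\eta\big].$$

In particular, $\partial_x\Psi=I+O(\|X\|)$. Take $\xi=L(x)u$ and $\eta=u-u'$, and substitute

$$L(y)=L(x)\big(1-\tfrac12g(x)^TX\big)+O(\|X\|^2),\qquad g(y)=g(x)+O(\|X\|),$$

$$L(z)=L(x)\big(1-g(x)^TX\big)+O(\|X\|^2).$$

The derivative becomes

$$L(z)u'+\Omega\,g(x)+O\big(\|X\|^2(\|u\|+\|u'\|)\big), \tag{8}$$

where $\Omega=\frac12L(x)\big[(u+u')X^T-X(u+u')^T\big]$ is skew-symmetric.

Now differentiate the $x_j$ in the direction specified in (b). Let $\Omega_j$ be the sum of the matrices $\Omega$ from the first $j$ applications of $\Psi$. It is skew-symmetric, and $\|\Omega_j\|\le C\omega$. Define $\beta_j$ by

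$$\dot x_j=L(x_j)u_j+\Omega_j\,g(x)+\beta_j ,$$

so that $\beta_0=0$. By (8) and $g(x_j)=g(x)+O(|\mathbf X|)$,

$$\|\beta_{j+1}\|\le(1+C\|X_j\|)\|\beta_j\|+C\|X_j\|\,\omega+C|\mathbf X|\,\|X_j\|(\|u_j\|+\|u_{j+1}\|).$$

Hence $\|\beta_J\|\le C|\mathbf X|\omega$. Finally,

$$\dot V=g(x_J)^T\dot x_J=g(x)^T\Omega_J\,g(x)+O(\|u_J\|+|\mathbf X|\omega),$$

and the first term on the right is zero. □

### Proof of Proposition 2.2

It suffices to work on $\{\sup_n\|\theta_n\|\le b\}$ for each integer $b$. Replace $L$ by a compactly supported $C^2$ function that agrees with it on a sufficiently large ball, and keep the same noise. The recursion is unchanged on that event, and Lemma 2.1 applies.

**1. Correctors.** Divide time into blocks $[t_k,t_{k+1})$, whose length $N$ is the largest power of two not exceeding $t_k^\alpha$. Fix a block, and write $h,S,K,D$ for the values at $t_k$. On the block, $a_n\asymp1/N$ and $h_n\asymp h$. By (2) and (3),

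$$(hS)^3\le h^3KS\,t_k^\alpha\to0,\qquad h^3D=o(a_{t_k}). \tag{9}$$

Since $h_n$ decreases, Abel's inequality bounds any sum of $l$ consecutive $v_n$ in the block by $h\min(Cl,\sqrt{Kl},S)$.

Define $J$ by $2^{J-1}\le S^2/K<2^J$. By (2), $2^{J-1}\le N$. For $j<J$, let $u_{j,n}$ be the average of $v$ over the dyadic sub-block of length $2^j$ that contains $n$. Let $u_{J,n}$ be the average over the whole block. Thus $u_{0,n}=v_n$. Put

$$X_{j,n}=\sum_{i=t_k}^{n-1}(u_{j,i}-u_{j+1,i}),\qquad j<J .$$

These vectors vanish at both ends of the block.

Let $\delta_j=h\min(2^j,\sqrt{K2^j})$. For $j<J$ we have $\|u_{j,n}\|\le C2^{-j}\delta_j$. For $j<J-1$, the corrector $X_{j,n}$ vanishes every $2^{j+1}$ steps, so $\|X_{j,n}\|\le C\delta_j$.

At the last level, the partial sums of $u_{J-1}$ and $u_J$ interpolate those of $v$, so $\|X_{J-1,n}\|\le2hS$. Both $u_{J-1,n}$ and $u_{J,n}$ have norm at most $ChK/S$. Also $\|u_{J,n}\|\le hS/N$. Summing over levels,

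$$|\mathbf X_n|\le ChS,\qquad \omega_n\le Ch^2\Big(K+\sum_{j<J}\min(2^j,K)\Big)\le Ch^2K\log(2+S/K).$$

By (9), $|\mathbf X_n|\to0$, and

$$\|u_{J,n}\|+|\mathbf X_n|\,\omega_n=o(a_n). \tag{10}$$

Finally, $|\mathbf X_{n+1}-\mathbf X_n|\le ChJ\le Ch_n\log n$.

**2. The Lyapunov increment.** Put $V_n=V(\theta_n,\mathbf X_n)$ and $g_n=g(\theta_n)$. Lemma 2.1(a) gives $V_n=L(\theta_n)+o(1)$ and $\nabla_xV(\theta_n,\mathbf X_n)=g_n+o(1)$. The recursion reads

$$\theta_{n+1}-\theta_n=L(\theta_n)v_n-a_nr_nd_n^Tg_n+e_nv_n+O(a_nc_n).$$

Expand $V$ by Taylor's theorem. The term $L(\theta_n)v_n$, together with $\mathbf X_{n+1}-\mathbf X_n$, is exactly the direction in Lemma 2.1(b). By (10),

$$V_{n+1}-V_n=-a_ng_n^Tr_nd_n^Tg_n+e_nv_n^T\nabla_xV(\theta_n,\mathbf X_n)+o(a_n)+O\big(h_n^2(\log^2n+e_n^2)\big).$$

The second terms on the right sum to an $L^2$-bounded martingale. The last terms are a.s. summable, because $2(\alpha-\gamma)>1$. Hence, a.s. and uniformly over $t_k\le s<t\le t_{k+1}$,

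$$L(\theta_t)-L(\theta_s)=-\sum_{n=s}^{t-1}a_ng_n^Tr_nd_n^Tg_n+o(1).$$

**3. Second moments.** The martingale $\sum a_n\big(|e_n|-E(|e_n|\,|\mathcal F_n)\big)$ converges a.s. Therefore the block sums of $a_n(1+|e_n|)$ are a.s. bounded.

Since $\|g_{n+1}-g_n\|\le Ch_n(1+|e_n|)$, the matrices $a_ng_ng_n^T$ have size and total variation $O(h)$ on the block. Summation by parts and (A4) now give

$$L(\theta_t)-L(\theta_s)=-\rho\sum_{n=s}^{t-1}a_n\|g_n\|^2+o(1), \tag{11}$$

with the same uniformity.

**4. Conclusion.** Return to the event $\{\sup_n\|\theta_n\|\le b\}$. Fix $\epsilon>0$ and write $L^*=L(\theta^*)$. By (A1), $\|g\|$ is bounded away from zero on $\{\|\theta\|\le b,\ L(\theta)\ge L^*+\epsilon\}$.

By (11), each late block satisfies one of two alternatives:

- Some iterate in the block has $L(\theta_n)<L^*+\epsilon$, and then $L(\theta_{t_{k+1}})<L^*+2\epsilon$.
- The value of $L$ decreases across the block by at least a fixed positive amount.

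The second alternative cannot hold forever, so $L(\theta_{t_k})<L^*+2\epsilon$ for all large $k$. Applying (11) within blocks, and letting $\epsilon\to0$, gives $L(\theta_n)\to L^*$. By (A1), every limit point of $\theta_n$ equals $\theta^*$. □

For the remark on $p=1$, use a single corrector, with $u_0=v_n$ and $u_1$ the block average. Let $\Psi(x,X)$ instead be the flow of $\dot x=L(x)$ at time $-X$. Its first two derivatives are bounded for $|X|\le1$, and its derivative in the direction $(L(x)u_0,\,u_0-u_1)$ is exactly $L(\Psi)u_1$. The term $|\mathbf X|\omega$ is then absent, so the proof needs only $hS\to0$.

### Proof of Lemma 3.1

The derivative bound follows by differentiating termwise. The Hölder bound follows from
$$\sum_j2^{-j}\min\big(2,(4^j+1)|\phi-\phi'|\big)\le C|\phi-\phi'|^{1/2}.$$

The functions $f_1$ and $f_2$ have no frequency in common, which gives the first identity in (5).

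Since $f_1$ is odd and $f_2$ is even, $\oint f_1f_2\,df_1=\oint f_1^2\,df_2=0$. Also $\oint f_j^2\,df_j=0$, and $2\oint f_1f_2\,df_2=-\oint f_2^2\,df_1$. It remains to compute $\oint f_2^2\,df_1$.

The frequencies in $f_2^2$ have the forms $4^i$ and $|4^i\pm4^l|$. For $j\ge1$, the number $4^j+1$ is odd and congruent to $2$ modulo $3$, so it arises only as $4^j+4^0$. The coefficient of $\cos((4^j+1)\phi)$ in $f_2^2$ is therefore $2^{-j}$. Hence

$$\oint f_2^2\,df_1=\pi\sum_{j=1}^q4^{-j}(4^j+1)=\mu_q.\qquad\square$$

### Proof of Lemma 3.2

Fix a late loop starting at $s$, and index its steps by $t=0,\dots,m$. In particular, $R_0=R_m=0$ in this indexing. Write $h=h_s$ and $\ell=\log s$. The symbols $L_0,g,H,Q,\Gamma$ denote values at $\theta_s$. All estimates are uniform in $\theta_s$.

**1. A summation inequality.** For sequences with $G_0=0$, define

$$[G]=\max_{i<j}\|G_j-G_i\|\sqrt{m/(j-i)}.$$

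This norm dominates $\max_t\|G_t\|$, and $[GG']\le2[G][G']$. For scalar $G$,

$$\Big[\,t\mapsto\sum_{i<t}G_i(X_{i+1}-X_i)\Big]\le C\ell\,[G][X]. \tag{12}$$

To see this, let $E(i,j)=\sum_{i\le t<j}(G_t-G_i)(X_{t+1}-X_t)$. For $i<u<j$,

$$E(i,j)=E(i,u)+E(u,j)+(G_u-G_i)(X_j-X_u).$$

Repeated bisection gives $\|E(i,j)\|\le\lceil\log_2m\rceil[G][X](j-i)/m$. Adding $G_i(X_j-X_i)$ proves (12).

**2. The driving terms.** Put

$$X_t=\sum_{i<t}v_{s+i},\qquad W_t=\sum_{i<t}e_{s+i}v_{s+i},\qquad (\mathcal IG)_t=\sum_{i<t}G_iv_{s+i}.$$

Abel's inequality gives $[X]\le Ch\sqrt{\kappa m}=C\delta$. By (12), $[\mathcal IG]\le C\ell\delta[G]$.

Let $\mathcal E_k=\{[W]\le\delta\kappa^{-1/4}\}$. Burkholder's inequality gives $E\|W_j-W_i\|^l\le C_lh^l(j-i)^{l/2}$ for $l\geq2$. Since $h\sqrt m=\delta\kappa^{-1/2}$, a union bound yields

$$P(\mathcal E_k^c)\le C_l\,s^2\kappa^{-l/4}.$$

By (6), this is summable for large $l$. From now on we work on $\mathcal E_k$. Put $\eta=\delta+\kappa^{-1/4}$, so that $[W]\le\delta\eta$ and $\ell^3\eta\to0$.

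**3. Expansion.** Let $Y_t=\theta_{s+t}-\theta_s$ and $F_t=L(\theta_{s+t})-L_0$. The recursion is

$$Y=L_0X+\mathcal IF+W+B, \tag{13}$$

where $B_t$ is the sum of $\big(L(\theta_n+c_nr_n)-L(\theta_n)\big)v_n$ over the first $t$ steps. Its increments are $O(a_s)$, so $[B]\le C\tau\le C\ell\delta^3$.

Since $[F]\le C[Y]$, equation (13) gives $[Y]\le C\delta+C\ell\delta[Y]$. Hence $[Y]\le C\delta$, which is the first assertion of the lemma.

In the rest of this step, errors are measured in $[\,\cdot\,]$. Taylor's theorem gives

$$F=g^TY+\tfrac12Y^THY+O(\delta^3),$$

because the gradient of the remainder is $O(\delta^2)$ on the relevant ball. From (13), $Y=L_0X+W+O(\ell\delta^2)$, and so $F=L_0g^TX+g^TW+O(\ell\delta^2)$. Substituting this back into (13),

$$Y=L_0X+W+L_0\,\mathcal I(g^TX)+O(\ell^2\delta^2\eta).$$

We also have the identity

$$g^T\mathcal I(g^TX)_t=\tfrac12(g^TX_t)^2-\tfrac12\sum_{i<t}(g^Tv_{s+i})^2,$$

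whose last term has norm $O(mh^2)=O(\delta^2/\kappa)$. Therefore

$$F=L_0g^TX+g^TW+\tfrac12L_0X^TQX+O(\ell^2\delta^2\eta).$$

Use (13) once more, at $t=m$. Since $\delta^3=O(\tau)$,

$$Y_m=L_0X_m+L_0\,\mathcal I(g^TX)_m+\tfrac12L_0\,\mathcal I(X^TQX)_m+B_m+\xi_k+o(\tau), \tag{14}$$

where $\xi_k=W_m+\mathcal I(g^TW)_m$. This $\xi_k$ is a linear combination of the $e_n$ in the loop, with $\mathcal F_s$-measurable coefficients of size $O(h_n)$. It therefore has the stated martingale properties.

**4. Evaluation.** The gains $h_n$ vary monotonically over the loop, by a relative amount $O(m/s)=O(\tau)$. Summation by parts gives $[X+hR]\le C\delta\tau$. By (12), replacing $X$ by $-hR$ throughout the first three terms of (14) costs $o(\tau)$. The first term then vanishes, because $R_m=0$.

Let $\varphi$ be a homogeneous polynomial of degree $j\in\{1,2\}$ with bounded coefficients. We have $R_t=P(t)+O(1)$, and both paths have bounded increments and size $O(A)$. Hence

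$$\sum_{t<m}\varphi(R_t)(R_{t+1}-R_t)=\oint\varphi(P)\,dP+O(mA^{j-1}).$$

Indeed, one first replaces $\varphi(R_t)$ by $\varphi(P(t))$, then replaces the increments of $R$ by those of $P$ using summation by parts, and finally passes to the integral. Each operation costs $O(mA^{j-1})$.

After multiplication by $h^{j+1}$, these errors are $O(mh^2)$. This is $o(\tau)$, since $a_s/c_s^2\to0$. By (5), the second term of (14) is thus $o(\tau)$. By (5) and (6), the third is

$$-\tfrac12\delta^3\mu_q\Gamma+o(\tau)=-\lambda\tau\Gamma+o(\tau).$$

Finally, $\sum r_nr_n^T=mI$ over the loop, and $\theta_n=\theta_s+O(\delta)$. Hence $B_m=-\tau g+o(\tau)$. All the $o(\tau)$ bounds are deterministic on $\mathcal E_k$, which proves (7). □

### Proof of Proposition 2.3

The bounds (4) were proved in Section 3. Put $G=g+\lambda\Gamma$. Its first component at $\theta^*$ is $\lambda L(\theta^*)^2H_{22}(\theta^*)>0$. As before, we modify $L$ outside a large ball, so that Lemma 3.2 applies and $G$ is Lipschitz. Note that $\tau_k\to0$, that $\sum\tau_k=\infty$, and that $\sum\xi_k$ converges a.s.

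(a) Almost surely, $\mathcal E_k$ holds for all large $k$. If $\theta_n\to\theta^*$, summing (7) shows that the first component of $\theta_{s_k}$ tends to $-\infty$, a contradiction. Every convergent path stays in some ball, so taking a countable sequence of balls proves (a).

(b) Choose $\varrho,\mu>0$ such that, for all small $\lambda$, the symmetric part of the Jacobian of $G$ is at least $\mu I$ on the ball of radius $4\varrho$ about $\theta^*$. By the implicit function theorem, for small $\lambda$ the field $G$ has a zero $\theta^\lambda$ within distance $\varrho$ of $\theta^*$. Since $G(\theta^*)\ne0$, we have $\theta^\lambda\ne\theta^*$. Let $U$ be the ball of radius $\varrho$ about $\theta^*$.

Start in $U$ at index $s_{k_0}$, and put

$$T_k=\sum_{i\ge k}\xi_i,\qquad z_k=\theta_{s_k}-\theta^\lambda+T_k .$$

Fix a small $\epsilon\in(0,\varrho)$. By Lemma 3.2 and Doob's inequality, with probability tending to one as $k_0\to\infty$, both $\mathcal E_k$ and $\|T_k\|\le\epsilon$ hold for every $k\ge k_0$. On this event, (7) gives

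$$z_{k+1}=z_k-\tau_k\big[G(\theta^\lambda+z_k)+O(\|T_k\|+\epsilon_k)\big].$$

Therefore, whenever $\|z_k\|\le3\varrho$ and $k_0$ is large,

$$\|z_{k+1}\|\le(1-\mu\tau_k/2)\|z_k\|+C\tau_k(\|T_k\|+\epsilon_k).$$

We have $\|z_{k_0}\|\le3\varrho$. For small $\epsilon$ and large $k_0$, induction shows that this bound persists. Since $T_k\to0$, $\epsilon_k\to0$ and $\sum\tau_k=\infty$, the same inequality gives $z_k\to0$.

The within-loop bound of Lemma 3.2 now gives $\theta_n\to\theta^\lambda$. All iterates stay within $6\varrho$ of $\theta^*$, so the modification of $L$ never affects them. □

## REFERENCES

Bhatnagar, S., M. C. Fu, S. I. Marcus, and I-J. Wang. 2003. Two-timescale simultaneous perturbation stochastic approximation using deterministic perturbation sequences. *ACM Transactions on Modeling and Computer Simulation* 13(2):180–209.

Chandramouli, K., K. J. Prabuchandran, D. Sai Koti Reddy, and S. Bhatnagar. 2017. Generalized deterministic perturbations for stochastic gradient search. arXiv:1702.06250.

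Dürr, H.-B., M. S. Stanković, C. Ebenbauer, and K. H. Johansson. 2013. Lie bracket approximation of extremum seeking systems. *Automatica* 49(6):1538–1552.

Feiling, J., M.-A. Belabbas, and C. Ebenbauer. 2020. Gradient approximation and multi-variable derivative-free optimization based on non-commutative maps. arXiv:2006.00801.

Hedayat, A. S., N. J. A. Sloane, and J. Stufken. 1999. *Orthogonal Arrays: Theory and Applications*. Springer, New York.

Kiefer, J., and J. Wolfowitz. 1952. Stochastic estimation of the maximum of a regression function. *Annals of Mathematical Statistics* 23(3):462–466.

Kurzweil, J., and J. Jarník. 1988. Iterated Lie brackets in limit processes in ordinary differential equations. *Results in Mathematics* 14:125–137.

Kushner, H. J., and D. S. Clark. 1978. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, New York.

Kushner, H. J., and G. G. Yin. 2003. *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, New York.

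Laruelle, S., and G. Pagès. 2012. Stochastic approximation with averaging innovation applied to finance. *Monte Carlo Methods and Applications* 18(1):1–51.

Lauand, C. K., and S. Meyn. 2022. Markovian foundations for quasi-stochastic approximation with applications to extremum seeking control. arXiv:2207.06371.

Lauand, C. K., and S. Meyn. 2025. Global convergence and acceleration for single observation gradient free optimization. arXiv:2509.04424.

Lyons, T. J. 1998. Differential equations driven by rough signals. *Revista Matemática Iberoamericana* 14(2):215–310.

Spall, J. C. 1992. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control* 37(3):332–341.

Spall, J. C. 1997. A one-measurement form of simultaneous perturbation stochastic approximation. *Automatica* 33(1):109–112.

Spall, J. C. 1998. Implementation of the simultaneous perturbation algorithm for stochastic optimization. *IEEE Transactions on Aerospace and Electronic Systems* 34(3):817–823.

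Sussmann, H. J. 1978. On the gap between deterministic and stochastic ordinary differential equations. *Annals of Probability* 6(1):19–41.

Wang, I-J., and E. K. P. Chong. 1998. A deterministic analysis of stochastic approximation with randomized directions. *IEEE Transactions on Automatic Control* 43(12):1745–1749.

Xiong, X., I-J. Wang, and M. C. Fu. 2002. Randomized-direction stochastic approximation algorithms using deterministic sequences. In *Proceedings of the 2002 Winter Simulation Conference*, eds. E. Yücesan, C.-H. Chen, J. L. Snowdon, and J. M. Charnes.

Young, L. C. 1936. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica* 67:251–282.
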